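# Robustness of Hybrid Feedback Optimization over Unbounded Horizons: A Sharp Worst-Case Stepsize Threshold of Order $1/N^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid feedback optimization model of Chuy, Hale, and Sanfelice, a controller takes several projected gradient steps on a quadratic cost for each steady-state output sample of a stable linear plant. Solutions of this model are known to be robust over bounded horizons. We ask when they are robust for all time under time-varying disturbances, comparing solutions that share their timers. For $N$ steps per sample, we compute a threshold $s_N\sim 1.742/N^2$ on the product of the stepsize and the curvature of the output cost. Up to this threshold, the loop is incrementally stable for every convex constraint set and every scalar input weight no larger than the reciprocal stepsize. Above it, if the steady-state gain has rank at least three and a nontrivial kernel and the input weight is small, some polytope and sinusoidal disturbance produce a chaotic attractor. Convergence under constant disturbances holds up to stepsizes of order $1/N$. Hence, for every $N\ge2$, there are loops that solve every static problem exactly and respond chaotically to a sinusoid. We also give a variational formula for the threshold under aperiodic sampling, and show that box constraints restore the order $1/N$ for periodic sampling and scalar input weights.

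## I. Introduction

Feedback optimization steers a plant toward an optimal steady state by feeding output measurements to an optimization algorithm [2]. When computing is faster than sensing, the algorithm performs several iterations with each measurement. Chuy, Hale, and Sanfelice [1] model this arrangement as a hybrid system with one timer for iterations and another for samples. They prove that small perturbations cause small changes in its solutions over any bounded hybrid time horizon [1, Theorem 3].

Such controllers run indefinitely, and the disturbances they face keep changing. It is therefore natural to ask how many iterations can be spent on one measurement before this robustness fails over an unbounded horizon. Since $N$ steps of size $\gamma$ resemble one step of size $N\gamma$, one might expect the answer to depend on $N\gamma$. We show that, in the worst case over constraint sets, it depends on $N^2\gamma$. The reason is that the projections between two samples can rotate the difference of two solutions while barely shortening it. The old measurement then pushes the solutions apart.

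Let $H$ be the steady-state gain, let $Q_u$ and $Q_y$ be the input and output weights, and set $\lambda=\|H^\top Q_yH\|$. For the model of [1], our contributions are as follows.

- We define a threshold $s^*$ for any finite set of allowed iteration counts with maximum $N$. We compute it for periodic sampling and show in general that $\frac{8}{N(5N+12)}\le s^*<\frac{1.8}{N(N+1)}$ (Proposition 1).
- For $Q_u=\mu I$ with $\gamma\mu\le1$, we prove that $\gamma\lambda\le s^*$ gives robustness for all time to errors in initial conditions, measurements, and plant matrices, with the timers unperturbed. A corresponding condition covers general $Q_u$ (Theorem 1 and Corollary 1).
- We prove that the threshold is exact when $H$ has rank at least three and a nontrivial kernel. If $\gamma\lambda>s^*$ and $\mu$ is small, then suitable polytopes, schedules, and periodic disturbances produce chaos, or a lasting deviation under arbitrarily small model errors (Theorem 2).
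- For periodic sampling and scalar $Q_u$, we show that the order $1/N^2$ also arises in a perfectly conditioned problem (Theorem 3), while boxes permit the order $1/N$ (Corollary 2).

The closest prior results are those of [1] and of its extension to satellite rendezvous with time-varying disturbances [3]. They establish convergence to a ball and robustness over bounded horizons. Work in [4] bounds tracking errors for sufficiently slow sampling, and [6] proves stability of an equilibrium in continuous time without timescale separation. Neither property forces two solutions to approach each other under a changing disturbance. Chen, Bullo, and Dall'Anese [5, Theorem 3.4] do obtain contraction, for nonlinear plants and any fixed iteration count, under a small-gain condition. In the present model a small-gain argument requires $\lambda<\lambda_{\min}(Q_u)$, whereas Theorem 1 allows any ratio of the weights. Stepsizes inversely proportional to the delay are classical for *convergence* of delayed gradient methods [7], [8], and Proposition 2 adapts that argument for comparison.

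Several ideas that we use have precedents. Convergence under constant inputs is known not to imply entrainment [9], [10]. Our sufficiency proof is an incremental passivity argument in the tradition of [11], and tests of this kind are known to be necessary against time-varying dynamic uncertainty [12]. Fitting a nonlinearity to a prescribed periodic orbit appears in [13], and rotating a vector through many projections appears in [14]. What is new here, to our knowledge, is the threshold itself and the fact that projection onto one fixed polytope attains it.

Section II recalls the model and Section III states the problems. Section IV computes the threshold, and Section V proves the robustness results and their converses. Section VI gives an example and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell^2$ norm of a sequence. The projection onto a nonempty closed convex set $\mathcal Z$ is $\Pi_{\mathcal Z}$. The point $\Pi_{\mathcal Z}[q]$ is characterized within $\mathcal Z$ by
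$$\langle q-\Pi_{\mathcal Z}[q],\,z-\Pi_{\mathcal Z}[q]\rangle\le0\quad\text{for all }z\in\mathcal Z. \tag{1}$$
It follows that $v=\Pi_{\mathcal Z}[q]-\Pi_{\mathcal Z}[q']$ satisfies
$$|v|^2\le\langle v,q-q'\rangle. \tag{2}$$
A sequence $(w_k)_{k\in\mathbb Z}$ is a *test sequence* if it has finite support and vanishes for $k\le0$.

### B. Feedback Optimization Setup

The plant is $\dot x=Ax+Bu$, $y=\Psi x+d$, where $A$ is Hurwitz. The input lies in a nonempty compact convex set $\mathcal U\subset\mathbb R^m$, and the steady-state gain is $H=-\Psi A^{-1}B$. The cost is
$$\Phi(u,y)=\tfrac12u^\top Q_uu+\tfrac12(y-\hat y)^\top Q_y(y-\hat y),$$
with $Q_u$ and $Q_y$ symmetric and positive definite. Throughout,
$$K=H^\top Q_yH,\qquad \lambda=\|K\|,\qquad \mu=\lambda_{\min}(Q_u),\qquad \bar\mu=\lambda_{\max}(Q_u).$$
The matrices $K$ and $H$ have the same kernel and rank.

### C. The Hybrid Model

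The system $\mathcal H_{FO}$ of [1], posed in the framework of [15], has state $(x,u,y_s,z,\tau_c,\tau_g)$. During flows, $x$ follows the plant, both timers decrease at unit rate, and the other states are constant. There are two kinds of jumps.

- When $\tau_g=0$, the controller iterates: $z^+=\Pi_{\mathcal U}[z-\gamma(Q_uz+H^\top Q_y(y_s-\hat y))]$ and $\tau_g^+=\tau_{g,comp}$.
- When $\tau_c=0$, it samples and actuates: $y_s^+=Hu+d$, $u^+=z$, and $\tau_c^+\in[\tau_{c,\min},\tau_{c,\max}]$.

If both timers vanish, the two jumps occur in either order. As in [3], we let $d$ depend on time. We take $z(0,0)=u(0,0)\in\mathcal U$.

**Remark 1.** We follow the jump maps as defined in [1], [3]. Thus each sample is the steady-state output of the input that was held *before* the jump. Remark 3 discusses sampling the actual output.

## III. Problem Statements

Let $\alpha_p$ be the number of iterations between the $p$th and $(p+1)$th input changes, where the zeroth change is the initial time. We call $\alpha=(\alpha_0,\alpha_1,\dots)$ the *schedule* of a solution.

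**Assumption 1.** Every $\alpha_p$ lies in a finite set $\mathcal N$ of positive integers. We write $N=\max\mathcal N$.

If $n\tau_{g,comp}\in[\tau_{c,\min},\tau_{c,\max}]$ for all $n\in\mathcal N$, then every such schedule occurs. Indeed, start with $\tau_g\in(0,\tau_{g,comp})$ and give the $p$th hold the length $\alpha_p\tau_{g,comp}$. The timers then never expire together. By *periodic sampling* we mean $\mathcal N=\{N\}$.

Set $k_p=\alpha_0+\dots+\alpha_{p-1}$, with $k_0=0$ and $k_{-1}=-N$. Let $z_k$ be the $k$th iterate and let $d_p$ be the disturbance at the $p$th sample. The inputs are $u_p=z_{k_p}$, and
$$
\begin{aligned}
z_{k+1}&=\Pi_{\mathcal U}\big[(I-\gamma Q_u)z_k-\gamma H^\top Q_y(y_p-\hat y)\big],&& k_p\le k<k_{p+1},\\
y_p&=Hu_{p-1}+d_p,&& p\ge1.
\end{aligned}\tag{3}
$$
The initial data are $(z_0,y_0)$. For $k_p\le k<k_{p+1}$, define $\sigma(k)=k_{p-1}$. This is the index of the iterate whose output is used at step $k$, and $2\le k+1-\sigma(k)\le2N$.

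The next definition is an exponential form of incremental input-to-state stability [16].

**Definition 1.** The system $\mathcal H_{FO}$ is *incrementally stable* for a schedule if there are $M,\rho>0$ such that any two solutions of (3) with that schedule, driven by any disturbances $d$ and $d'$, satisfy
$$|z_k-z_k'|\le Me^{-\rho k}\big(|z_0-z_0'|+|y_0-y_0'|\big)+M\sup_p|d_p-d_p'|\quad\text{for all }k\ge0. \tag{4}$$

**Problem 1.** Find the stepsizes for which $\mathcal H_{FO}$ is incrementally stable regardless of the constraint set, and deduce robustness to model errors over unbounded horizons.

**Problem 2.** Determine what can happen at larger stepsizes, including those for which every constant disturbance gives convergence to the optimum.

## IV. Properties of the Threshold

### A. Definition and Value

For a schedule and a real test sequence $w$, define
$$\mathcal E_s(w)=\sum_{k\ge0}(w_{k+1}-w_k)^2+2s\sum_{k\ge0}w_{k+1}w_{\sigma(k)}. \tag{5}$$
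Consider the values $s\ge0$ for which $\mathcal E_s(w)\ge0$ for all test sequences and all schedules with values in $\mathcal N$. Since $\mathcal E_s$ is affine in $s$ and $\mathcal E_0\ge0$, they form a closed interval containing zero. We denote its right endpoint by $s^*=s^*(\mathcal N)$, and we set $s_N=s^*(\{N\})$.

**Proposition 1 (Value of the Threshold).** Let $\nu=(N-1)/(N+1)$.

(i) We have $s_N=S_N/(N(N+1))$, where $S_N$ is the unique root in $(1.7,1.8)$ of
$$\Theta(S)=\tfrac23\nu S^3+(8+\nu^2)S^2-(16+4\nu)S+4.$$
In particular, $s_1=(2+\sqrt2)/4$ and $N^2s_N\to1.742\ldots$ as $N\to\infty$.

(ii) For every $\mathcal N$ with maximum $N$,
$$\frac{8}{N(5N+12)}\le s^*(\mathcal N)\le s_N<\frac{1.8}{N(N+1)}. \tag{6}$$

*Proof.* We first eliminate the values of $w$ between samples. Put $W_p=w_{k_p}$ and $D_p=W_{p+1}-W_p$, and write
$$w_{k_p+i}=W_p+\frac{i}{\alpha_p}D_p+b_i,\qquad b_0=b_{\alpha_p}=0.$$
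The terms of (5) that contain $b$ add up to $\sum_i(b_{i+1}-b_i)^2+2sW_{p-1}\sum_ib_i$. This is minimized by $b_i=-sW_{p-1}\,i(\alpha_p-i)/2$. For given $W$, the minimum of $\mathcal E_s$ is therefore
$$\mathcal R_s(W)=\sum_{p\ge0}\Big[\frac{D_p^2}{\alpha_p}+sW_{p-1}\big(\alpha_p(W_p+W_{p+1})+D_p\big)-\frac{s^2(\alpha_p^3-\alpha_p)}{12}W_{p-1}^2\Big]. \tag{7}$$

(i) Let $\alpha_p\equiv N$ and $S=sN(N+1)$. Then $N\mathcal R_s$ is a Toeplitz form with symbol
$$2-2\cos\omega+\nu S\cos\omega+S\cos2\omega-\nu S^2/12.$$
The form is nonnegative exactly when its symbol is. With $c=\cos\omega$, the symbol equals
$$2Sc^2-(2-\nu S)c+2-S-\nu S^2/12.$$
For $S\in[1.7,1.8]$, the minimizer $c=(2-\nu S)/(4S)$ lies in $(0,1)$, and the minimum is $-\Theta(S)/(8S)$. The function $\Theta$ is convex for $S>0$. For $\nu\in[0,1]$,
$$\Theta(1.7)\le-0.08-3.52\nu+2.89\nu^2<0,\qquad \Theta(1.8)=1.12-3.312\nu+3.24\nu^2>0.$$
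This proves the formula. The two special values follow from $\nu=0$ and $\nu\to1$.

(ii) The upper bound holds because the constant schedule $N$ is allowed. For the lower bound, let $s=8/(N(5N+12))$ and $\kappa=1-\frac32sN\in(0,1)$. Then $S:=sN^2/\kappa=8/5$. We have
$$\sum_pW_{p-1}D_p=-\tfrac12\sum_pD_p^2-\sum_pD_{p-1}D_p\ge-\tfrac32N\sum_p\frac{D_p^2}{\alpha_p}.$$
Hence $(N/\kappa)\mathcal R_s\ge\sum_pq_p$, where, with $h=\alpha_p/N\in(0,1]$,
$$q_p=\frac{D_p^2}{h}+ShW_{p-1}(2W_p+D_p)-\frac{S^2h^3}{12}W_{p-1}^2.$$

Let $\beta=8/9$ and $V_p=\beta(W_{p-1}^2-2W_{p-1}W_p)$. By telescoping, it suffices to show that $q_p+V_p-V_{p+1}\ge0$. Minimizing this expression over $D_p$ leaves the quadratic form in $(W_p,W_{p-1})$ with matrix
$$\begin{pmatrix}\beta-\beta^2h&Sh-\beta-\beta Sh^2/2\\ Sh-\beta-\beta Sh^2/2&\beta-S^2h^3/3\end{pmatrix}.$$
Its first entry is positive. Its determinant is $h\chi(h)$, where
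$$\chi(h)=2\beta S-\beta^3-S(S+\beta^2)h+\tfrac23\beta S^2h^2+\tfrac1{12}\beta^2S^2h^3.$$
On $[0,1]$ we have $\chi'\le-3.82+3.04+0.51<0$. At $h=1$ the matrix is $\operatorname{diag}(8/81,\,8/225)$, so $\chi(1)>0$. Thus the matrix is positive definite for every $h\in(0,1]$. ∎

By (6), arbitrary variation of the counts lowers the threshold by less than 9% in the limit of large $N$.

### B. Comparison with Constant Disturbances

The standard descent argument for delayed gradients [7], [8] allows stepsizes of a larger order.

**Proposition 2.** Suppose that Assumption 1 holds, $d$ is constant, and $\gamma(\bar\mu+3N\lambda)<2$. Then every solution of (3) converges to the minimizer $\tilde u$ of $f(u)=\Phi(u,Hu+d)$ over $\mathcal U$, and $x\to-A^{-1}B\tilde u$.

*Proof.* For $p\ge1$ and $k_p\le k<k_{p+1}$, (3) is a projected gradient step on
$$f_p(z)=f(z)-\tfrac12(z-u_{p-1})^\top K(z-u_{p-1}),$$
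whose Hessian is $Q_u$. Let $J_p=\sum_{k_p\le k<k_{p+1}}|z_{k+1}-z_k|^2$. By (1),
$$f_p(u_{p+1})-f_p(u_p)\le-(1/\gamma-\bar\mu/2)J_p.$$
Since $|u_{p+1}-u_p|^2\le NJ_p$, this gives
$$f(u_{p+1})-f(u_p)\le-(1/\gamma-\bar\mu/2)J_p+N\lambda\big(J_p+\tfrac12J_{p-1}\big).$$
Summing shows that $\sum_pJ_p<\infty$. Thus $z_{k+1}-z_k\to0$ and $z_k-z_{\sigma(k)}\to0$. Every limit point $z$ of the iterates then satisfies $z=\Pi_{\mathcal U}[z-\gamma\nabla f(z)]$, so $z=\tilde u$. The claims follow because $\mathcal U$ is compact and $A$ is Hurwitz. ∎

## V. Robustness Analysis

### A. Robustness up to the Threshold

The first main result gives the sufficient condition sought in Problem 1.

**Theorem 1 (Incremental Stability).** Consider $\mathcal H_{FO}$ under Assumption 1, and suppose that
$$\gamma(\mu+\bar\mu)\le2,\qquad \gamma\lambda\le\Big(1-\frac{\gamma(\bar\mu-\mu)}2\Big)s^*(\mathcal N). \tag{8}$$
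Then (4) holds with $\rho=\min\{\gamma\mu/120,\,1/(2N)\}$ and a constant $M$ that is independent of $\mathcal U$ and of the schedule. For $Q_u=\mu I$, condition (8) reads $\gamma\mu\le1$ and $\gamma\lambda\le s^*$.

*Proof.* We show that a quadratic form is coercive and then apply it to an exponentially weighted difference of solutions.

*Step 1: Coercivity.* For a test sequence $v$ in $\mathbb R^m$, define
$$\mathcal B(v)=\sum_{k\ge0}\big\langle v_{k+1},\,v_{k+1}-(I-\gamma Q_u)v_k+\gamma Kv_{\sigma(k)}\big\rangle.$$
Let $\mathcal D=\sum_k|v_{k+1}-v_k|^2$ and $\mathcal K=2\gamma\sum_k\langle v_{k+1},Kv_{\sigma(k)}\rangle$. We have $2\sum_k\langle v_{k+1},v_k\rangle=2\|v\|^2-\mathcal D$. Polarization gives
$$2\langle v_{k+1},(Q_u-\mu I)v_k\rangle\ge-\tfrac12(\bar\mu-\mu)|v_{k+1}-v_k|^2.$$
With $b=1-\gamma(\mu+\bar\mu)/2\ge0$, it follows that
$$2\mathcal B(v)\ge b\,\mathcal D+2\gamma\mu\|v\|^2+\mathcal K.$$

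We bound $\mathcal K$ in two ways. Diagonalizing $K$ and applying $\mathcal E_{s^*}\ge0$ to each coordinate gives $\mathcal K\ge-(\gamma\lambda/s^*)\mathcal D$. Also, $\sigma$ takes each value at most $N$ times, so $\mathcal K\ge-2\gamma\lambda\sqrt N\|v\|^2$. By (6) we have $2\sqrt N s^*\le1.8$, and by (8) we have $\gamma\lambda/s^*\le b+\gamma\mu$. Therefore
$$\mathcal K\ge-(b+\gamma\mu)\min\{\mathcal D,\,1.8\|v\|^2\}\ge-b\,\mathcal D-1.8\gamma\mu\|v\|^2.$$
We conclude that
$$\mathcal B(v)\ge\frac{\gamma\mu}{10}\|v\|^2. \tag{9}$$

*Step 2: Differences of solutions.* Set $v_k=z_k-z_k'$ for $k\ge1$ and $v_k=0$ for $k\le0$. By (2) and (3),
$$|v_{k+1}|^2\le\big\langle v_{k+1},\,(I-\gamma Q_u)v_k-\gamma Kv_{\sigma(k)}+n_k\big\rangle. \tag{10}$$
Here $n_k$ collects the differences of the disturbances and of the initial data. The latter enter only for $k<k_2\le2N$. Since $\|I-\gamma Q_u\|\le1$,
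$$|n_k|\le M_0\Big(\sup_p|d_p-d_p'|+\mathbf 1_{\{k<2N\}}\big(|z_0-z_0'|+|y_0-y_0'|\big)\Big), \tag{11}$$
where $M_0=1+\gamma\lambda+\gamma\|H^\top Q_y\|$.

Fix $T\ge1$. Let $\tilde v_k=e^{\rho k}v_k$ for $k\le T$ and $\tilde v_k=0$ for $k>T$. Multiply (10) by $e^{2\rho(k+1)}$ and sum over $0\le k<T$. The terms of $\mathcal B(\tilde v)$ with $k\ge T$ vanish, so
$$\mathcal B(\tilde v)\le\big[e^\rho-1+\gamma\lambda\sqrt N(e^{2N\rho}-1)\big]\|\tilde v\|^2+\|\tilde v\|\Big(\sum_{k=0}^{T-1}e^{2\rho(k+1)}|n_k|^2\Big)^{1/2}.$$
By (6) and the bound $e^t-1\le2t$ on $[0,1]$, the bracket is at most
$$\Big(2+\frac{7.2\sqrt N}{N+1}\Big)\rho\le6\rho\le\frac{\gamma\mu}{20}.$$
Now (9) and $e^{\rho T}|v_T|\le\|\tilde v\|$ give
$$|v_T|\le\frac{20}{\gamma\mu}\Big(\sum_{k=0}^{T-1}e^{-2\rho(T-1-k)}|n_k|^2\Big)^{1/2}.$$
Substituting (11) and summing geometric series proves (4). ∎

For perturbations that leave the timers alone, this removes the bounded horizon from [1, Theorem 3].

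**Corollary 1 (Model Errors).** Under the hypotheses of Theorem 1, there are $\iota_0,M'>0$ with the following property. Replace $A,B,H,d$ in the plant and sampling equations by $A+\hat A$, $B+\hat B$, $H+\hat H$, $d+\hat d$, where
$$\max\{\|\hat A\|,\|\hat B\|,\|\hat H\|,\sup_t|\hat d(t)|\}\le\iota\le\iota_0.$$
For each perturbed solution $\phi'$, the nominal solution $\phi$ with the same initial state and timers satisfies
$$|\phi'(t,j)-\phi(t,j)|\le M'\iota\,(1+|x(0,0)|)\quad\text{for all }(t,j)\in\operatorname{dom}\phi.$$

*Proof.* The perturbed iterates solve (3) with $d_p'=d_p+\hat d_p+\hat Hu'_{p-1}$. Since $\mathcal U$ is compact, Theorem 1 bounds the differences in $z$, $u$, and $y_s$ by a constant times $\iota$. During flows,
$$\tfrac{d}{dt}(x'-x)=(A+\hat A)(x'-x)+\hat Ax+\hat Bu'+B(u'-u).$$
For small $\iota_0$, the matrices $A+\hat A$ share a strict quadratic Lyapunov function. Also, $|x|$ is bounded by a constant times $1+|x(0,0)|$. The estimate follows. ∎

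For boxes, the intermediate projections have no effect.

**Corollary 2 (Box Constraints).** Suppose that $\mathcal U$ is a product of intervals, $Q_u=\mu I$ with $\gamma\mu<1$, and $\alpha_p\equiv N$. If $N\gamma\lambda\le(2+\sqrt2)/4$, then $\mathcal H_{FO}$ is incrementally stable.

*Proof.* Between samples the coordinates decouple. Without projection, each coordinate moves monotonically toward a fixed point. With projection, it follows the same path until it reaches an endpoint of its interval, where it stays. Hence
$$u_{p+1}=\Pi_{\mathcal U}\big[(1-\gamma_N\mu)u_p-\gamma_NH^\top Q_y(y_p-\hat y)\big],\qquad \gamma_N=\frac{1-(1-\gamma\mu)^N}{\mu}.$$
We have $\gamma_N\mu<1$ and $\gamma_N\lambda\le N\gamma\lambda\le s_1$. Theorem 1 with $\mathcal N=\{1\}$ therefore applies to $(u_p)$. The intermediate iterates are Lipschitz functions of $(u_p,y_p)$, so (4) follows. ∎

### B. Realizing Moving Constraints with One Polytope

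To prove converses, we first allow the constraint set to change at every iteration. The next lemma shows that a fixed polytope reproduces such changes exactly, using two additional coordinates as a clock.

**Lemma 1.** Let $Q_u=\mu I$ and $a=1-\gamma\mu\in(0,1)$. Let $E$ and $V$ be orthogonal $K$-invariant planes in $\mathbb R^m$, with $K$ invertible on $V$. Consider a schedule of period $P\ge3$ and put $T=k_P$. Let $(\mathcal C_k)$ be a $T$-periodic sequence of nonempty polytopes in $E$, all within distance $R$ of the origin.

Then there are $\epsilon>0$, a $T$-periodic sequence $c_k\in V$, a $P$-periodic disturbance, and a vector $y^\circ$ for which the following hold with
$$\mathcal F_k=c_k+\epsilon\,\mathcal C_k,\qquad \mathcal U=\operatorname{conv}(\mathcal F_1\cup\dots\cup\mathcal F_T).$$

(i) Let $\xi_0\in\mathcal C_T$ and $\xi_{-N}\in E$ with $|\xi_{-N}|\le R$. The solution of (3) from $z_0=c_0+\epsilon\xi_0$ and $y_0=y^\circ+\epsilon H\xi_{-N}$ is $z_k=c_k+\epsilon\xi_k$, where
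$$\xi_{k+1}=\Pi_{\mathcal C_{k+1}}\big[a\xi_k-\gamma K\xi_{\sigma(k)}\big]. \tag{12}$$
Moreover, $y^\circ=Hc_{k_{P-1}}+d_P$.

(ii) On a neighborhood of the point projected at step $k$ of such a solution, $\Pi_{\mathcal U}=\Pi_{\mathcal F_{k+1}}$.

If the schedule is constant, then $d_p$ is a constant plus a sampled sinusoid.

*Proof.* *Step 1: The clock.* Identify $V$ with $\mathbb C$. Given $c_{k_p}=e^{2\pi ip/P}$ and $\psi\in(0,\pi)$, put $\zeta_p=3e^{i\psi}c_{k_p}$. For $k_p\le k<k_{p+1}$, define
$$\beta_k=|ac_k+\zeta_p|\ge2,\qquad c_{k+1}=(ac_k+\zeta_p)/\beta_k.$$
The argument of $c_{k+1}$ lies strictly between those of $c_k$ and $\zeta_p$. The total advance in argument over the $\alpha_p$ steps is continuous in $\psi$ and smaller than $\psi$. It is at least $\arg(a+3e^{i\psi})$, which tends to $\pi$ as $\psi\to\pi$. Some $\psi$, depending on $p$ only through $\alpha_p$, therefore makes the advance exactly $2\pi/P$. With this choice, $(c_k)$ is $T$-periodic and $c_1,\dots,c_T$ are distinct unit vectors.

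*Step 2: The polytope.* Let $R'=(1+2\gamma\lambda)R$. Consider $q=\beta_kc_{k+1}+\epsilon\xi$ with $\xi\in E$ and $|\xi|\le R'$. Its projection onto $\mathcal F_{k+1}$ is $\bar q=c_{k+1}+\epsilon\Pi_{\mathcal C_{k+1}}[\xi]$. For $z\in\mathcal F_j$ with $j\not\equiv k+1 \pmod T$,
$$\langle q-\bar q,z-\bar q\rangle\le-\tfrac12(\beta_k-1)|c_j-c_{k+1}|^2+2\epsilon^2R(R+R').$$
Choose $\epsilon$ so that the right side is negative for all such $j$ and $k$. The left side remains negative when $q$ is perturbed slightly in $\mathbb R^m$ and $\bar q=\Pi_{\mathcal F_{k+1}}[q]$. For $z\in\mathcal F_{k+1}$, it is nonpositive by (1). Taking convex combinations and using (1) again gives $\Pi_{\mathcal U}=\Pi_{\mathcal F_{k+1}}$ near $q$.

*Step 3: The disturbance.* Let $K_V$ be the restriction of $K$ to $V$, and set
$$d_p=\hat y-H\big(c_{k_{p-1}}+\gamma^{-1}K_V^{-1}\zeta_p\big)\ \ (p\ge1),\qquad y^\circ=\hat y-\gamma^{-1}HK_V^{-1}\zeta_0.$$
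By induction, the point projected at step $k$ in (3) is
$$ac_k+\zeta_p+\epsilon(a\xi_k-\gamma K\xi_{\sigma(k)})=\beta_kc_{k+1}+\epsilon(a\xi_k-\gamma K\xi_{\sigma(k)}).$$
Step 2 applies to this point, which proves (i) and (ii). For a constant schedule, both $c_{k_{p-1}}$ and $\zeta_p$ are fixed multiples of $e^{2\pi ip/P}$. ∎

### C. Loss of Robustness Above the Threshold

The second main result solves Problem 2.

**Theorem 2 (Chaos Above the Threshold).** Suppose that $H$ has rank at least three and a nontrivial kernel, and that $\gamma\lambda>s^*(\mathcal N)$. There is $\mu_0>0$ such that, for $Q_u=\mu I$ with $0<\mu<\mu_0$, each of the following holds for some polytope $\mathcal U$, some $P$-periodic schedule with values in $\mathcal N$, and some $P$-periodic disturbance.

(a) The period map $(u_0,y_0)\mapsto(u_P,y_P)$ sends a neighborhood of a line segment $\Lambda$ into $\Lambda$. In an affine coordinate $r\in[-1,1]$, it acts on $\Lambda$ as the full tent map $r\mapsto2|r|-1$.

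(b) There is $\epsilon_0>0$ such that, for certain arbitrarily small constant errors $\hat H$ in the sampling equation, some perturbed solution satisfies $\sup_p|u_p'-u_p|\ge\epsilon_0$ for *every* nominal solution with the same timers.

For periodic sampling, the disturbance is a constant plus a sinusoid.

*Proof.* We build two finite blocks of moving constraints, an amplifier and a fold, and then realize them with Lemma 1.

Let $s=\gamma\lambda$ and $a=1-\gamma\mu$. Choose unit vectors with $Ke_0=0$ and $Ke_1=\lambda e_1$, and use them as coordinates on their span $E$. The rank assumption provides a plane $V$ as in Lemma 1. Call (12) *flat with value $r$* at sample $p$ if $\xi_{k_p}=(r,0)$ and $\xi_{k_{p-1}}\in\mathbb Re_0$. Since $Ke_0=0$, the future of a flat state depends only on $r$. Indices restart from zero within each block.

*Step 1: The amplifier.* Since $s>s^*$, some schedule and test sequence satisfy $\mathcal E_s(w)<0$. Choose $P_1\ge3$ such that $w_k=0$ for $k\ge k_{P_1-1}$, and put $T_1=k_{P_1}$. The block uses the first $P_1$ counts of this schedule and the lines
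$$\mathcal C_k=\mathbb R\,(1,\eta w_k),\qquad 1\le k\le T_1,$$
where $\eta\ge0$ is a parameter. From a flat state with value $r$, (12) gives $\xi_k=rg_k(1,\eta w_k)$. Here $g_k=1$ for $k\le0$ and
$$g_{k+1}=\frac{a(1+\eta^2w_kw_{k+1})g_k-s\eta^2w_{k+1}w_{\sigma(k)}g_{\sigma(k)}}{1+\eta^2w_{k+1}^2}.$$
The block ends flat with value $\Gamma r$, where $\Gamma=\Gamma(\eta,a,s)=g_{T_1}$.

At $a=1$ we have $g_k=1+O(\eta^2)$, and so
$$g_{k+1}-g_k=-\eta^2\big(w_{k+1}^2-w_kw_{k+1}+sw_{k+1}w_{\sigma(k)}\big)+O(\eta^4).$$
Summing over $k$ yields
$$\Gamma(\eta,1,s)=1-\tfrac12\eta^2\mathcal E_s(w)+O(\eta^4). \tag{13}$$
Fix $\eta_0>0$ with $\Gamma(\eta_0,1,s)>1$. By continuity, there is $\mu_0\in(0,1/\gamma)$ such that $\Gamma(\eta_0,a,s)>1$ whenever $0<\mu<\mu_0$. Fix such a $\mu$. Since $\Gamma(0,a,s)=a^{T_1}<1$, every gain in $[1,\Gamma(\eta_0,a,s)]$ is attained by some $\eta\in(0,\eta_0]$.

*Step 2: The fold.* This block consists of four holds of $N$ iterations each. Let $\mathcal C_1$ be the cone generated by $(1,0)$ and $(-1,1)$, and let
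$$\mathcal C_2=-\tfrac{a^2}{60}(3,-1)+\mathbb R\,(1,3),\qquad \mathcal C_k=\mathbb Re_0\quad(3\le k\le4N).$$
Start flat with value $r$. For $k=0,1$ we have $\sigma(k)\le0$, so $K\xi_{\sigma(k)}=0$. Thus $\xi_1=(ar,0)$ if $r\ge0$, and $\xi_1=\frac{a|r|}2(-1,1)$ if $r<0$. In both cases $\langle\xi_1,(1,3)\rangle=a|r|$. The first coordinate of $\xi_2$ is therefore $\frac{a^2}{20}(2|r|-1)$.

In the remaining steps, $K\xi_{\sigma(k)}$ is parallel to $e_1$ and the projection removes it. The block ends flat with value $\frac{a^{4N}}{20}(2|r|-1)$.

*Step 3: Proof of (a).* By Step 1, there are an integer $\ell\ge1$ and an $\eta$ with $\Gamma^\ell=20a^{-4N}$. The fold followed by $\ell$ amplifiers maps the flat value $r$ to $2|r|-1$. Replace the last constraint set by $[-1,1]\times\{0\}$. Intersect all the others with a square that contains the orbits of all $r\in[-1,1]$. These orbits are unchanged, and the sets are now polytopes.

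Repeat the sequence periodically, apply Lemma 1, and set
$$\Lambda=\{(c_0+\epsilon re_0,\ y^\circ):|r|\le1\}.$$
Since $He_0=0$, Lemma 1(i) shows that the period map on $\Lambda$ is the tent map.

For initial data near $\Lambda$, continuity and Lemma 1(ii) give $z_k\in\mathcal F_k$ for $1\le k\le T$. In particular, $u_P\in c_0+\epsilon[-1,1]e_0$ and $u_{P-1}\in c_{k_{P-1}}+\mathbb Re_0$. The second inclusion gives $y_P=y^\circ$, so $(u_P,y_P)\in\Lambda$.

*Step 4: Proof of (b).* Use a single amplifier, with $\eta$ chosen so that $\Gamma(\eta,a,s)=1$. The function $\Gamma(\eta,a,\cdot)$ is a polynomial. It is not constant, because projections onto lines through the origin do not increase norms and so $|\Gamma(\eta,a,0)|\le a^{T_1}<1$. Hence
$$\Gamma_\delta:=\Gamma(\eta,a,(1+\delta)s)\ne1\quad\text{for all small }\delta\ne0.$$
Truncate and realize the sets as in Step 3, using a square that contains the orbits for all $|r|\le1$ and $|\delta|\le1$. The nominal period map is then the identity on $\Lambda$, and it sends a neighborhood of $\Lambda$ into $\Lambda$.

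Let $\hat H=\delta He_1e_1^\top$. This error vanishes on $V$ and replaces $K$ by $(1+\delta)K$ in (12). The radius $R'$ in the proof of Lemma 1 allows for this change. The perturbed period map on $\Lambda$ is thus $r\mapsto\Pi_{[-1,1]}[\Gamma_\delta r]$. Start from $r_0=1/2$. For small $\delta\ne0$, we have $r_2\in[0.4,0.6]$, while $r_n$ tends to $0$ or $1$. Therefore $|u'_{nP}-u'_{2P}|\ge\epsilon/3$ for large $n$.

Suppose that a nominal solution satisfies $\sup_p|u_p-u_p'|<\epsilon_0$. Since $Hu'_{P-1}+d_P=y^\circ$, the point $(u_P,y_P)$ lies within $(1+\|H\|)\epsilon_0$ of $\Lambda$. If $\epsilon_0$ is small, independently of $\delta$, then $u_{nP}$ is constant for $n\ge2$. This is a contradiction once $\epsilon_0\le\epsilon/6$. ∎

The full tent map has topological entropy $\log2$ and periodic orbits of every period. Combining the preceding results completes the solution of Problem 1.

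**Corollary 3 (Exact Threshold).** Suppose that $H$ has rank at least three and a nontrivial kernel. The following are equivalent:

1. $\gamma\lambda\le s^*(\mathcal N)$.
2. $\mathcal H_{FO}$ is incrementally stable for every $\mathcal U$, every schedule with values in $\mathcal N$, and every $Q_u=\mu I$ with $0<\mu\le1/\gamma$.

If $N\ge2$, the interval $(s^*,\,2/(3N))$ is nonempty. For $\gamma\lambda$ in this interval and small $\mu$, the loop in Theorem 2(a) converges to the exact optimum under every constant disturbance.

*Proof.* Theorem 1 gives one implication. The tent map has two fixed points, which contradicts (4), so Theorem 2(a) gives the other. For $N\ge2$, (6) gives $s^*<0.6/N$. The last claim follows from Proposition 2. ∎

**Remark 2.** Equation (13) explains why the passivity test is exact. The kernel direction $e_0$ stores the difference of two solutions, and the projections tilt that difference toward $e_1$ along any prescribed sequence $w$. To leading order, the first sum in (5) is the loss caused by tilting and the second is the effect of the old measurement.

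### D. A Perfectly Conditioned Problem

The kernel of $H$ and the small input weight were used to reach the exact constant. The order $1/N^2$ needs no kernel and only a fixed ratio $\lambda/\mu>2$.

**Theorem 3 (Two Periodic Responses).** Suppose that $K=\lambda I_4$, $Q_u=\mu I_4$ with $\gamma\mu<1$, $\alpha_p\equiv N$, and
$$\gamma(\lambda-2\mu)>\frac{4\pi^2}{9N^2}.$$
There are a polytope with at most $6N$ vertices and a disturbance of period three for which (3) has two solutions with distinct periodic input sequences. In particular, $\mathcal H_{FO}$ is not incrementally stable. Both input sequences are unchanged by all sufficiently small errors in the samples $y_p$.

*Proof.* Split $\mathbb R^4$ into orthogonal planes $E$ and $V$, and identify $E$ with $\mathbb C$. Let $\theta=2\pi/(3N)$, and apply Lemma 1 with $P=3$ and $\mathcal C_k=[-1,1]e^{ik\theta}$.

We claim that $\xi_k=e^{ik\theta}$ solves (12). We have $N+1\le k+1-\sigma(k)\le2N$, and so $\cos((k+1-\sigma(k))\theta)\le-\frac12$. The component of $a\xi_k-\gamma\lambda\xi_{\sigma(k)}$ along $\xi_{k+1}$ is therefore at least
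$$a\cos\theta+\frac{\gamma\lambda}2\ge1-\gamma\mu-\frac{\theta^2}2+\frac{\gamma\lambda}2>1.$$
Its projection onto $\mathcal C_{k+1}$ is thus the endpoint $\xi_{k+1}$, as claimed. By symmetry $-\xi_k$ also solves (12), so both sequences $z_k=c_k\pm\epsilon\xi_k$ solve (3).

By the strict inequality and Lemma 1(ii), $\Pi_{\mathcal U}$ is constant near each of the finitely many points that these solutions project. This proves the last claim. ∎

**Remark 3.** This example does not rely on the steady-state approximation. Apply either periodic input to the plant and start $x$ on its periodic response. As the hold length grows with $N$ fixed, $\Psi x-Hu_{p-1}$ tends to zero uniformly at the sampling instants, because $A$ is Hurwitz. For all sufficiently long holds, both periodic responses therefore persist when the actual output $\Psi x+d$ is sampled, with the same sequence $d_p$.

## VI. Numerical Example

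The values in this section are evaluations of the formulas above. Proposition 1 gives the following thresholds.

| $N$ | 1 | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|---|
| $s_N$ | 0.854 | 0.295 | 0.148 | 0.0890 | 0.0161 | 0.00418 |

Take $H=I_4$, $Q_y=1.2I_4$, and $Q_u=0.08I_4$, so that $\lambda$ and $\mu$ match their values in the simulation of [1]. With $N=20$ iterations per sample, we obtain the following ranges.

| Conclusion | Stepsize | Source |
|---|---|---|
| Incrementally stable for every $\mathcal U$, even if counts vary in $\{1,\dots,20\}$ | $\gamma\le0.00297$ | Theorem 1 |
| Incrementally stable for every $\mathcal U$ | $\gamma\le0.00348$ | Theorem 1 |
| Two periodic responses for some polytope | $0.0106\le\gamma<12.5$ | Theorem 3 |
| Exact convergence for every $\mathcal U$ and constant $d$ | $\gamma\le0.0277$ | Proposition 2 |
| Incrementally stable for every box | $\gamma\le0.0355$ | Corollary 2 |

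At $\gamma=0.02$, this loop converges under every constant disturbance and is incrementally stable on every box. On a polytope with at most 120 vertices, its long-run response to a periodic disturbance depends on its initial condition.

## VII. Conclusion

We determined the worst-case stepsize threshold for robustness of hybrid feedback optimization over unbounded horizons, for quadratic costs, scalar input weights, and unperturbed timers. It decreases with the square of the number of iterations per sample, and chaos is possible immediately above it.

The counterexamples use at least four inputs and specially built polytopes. We have not bounded the size of their irregular response from below relative to the diameter of the constraint set. Open questions include the thresholds for particular sets such as balls and simplices, the exact constant for nonsingular $K$, and the exact threshold when plant transients enter the samples.
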